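\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ind}{Ind}

\begin{document}

\title[Stable canonical families]{Stable Canonical Families of Linear Size for Unitary Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Canonical forms, unitary similarity, stability}

\begin{abstract}
To every complex $n\times n$ matrix we attach at most $n$ unitarily similar matrices, depending only on its class. The least distance between two such families is at most a constant, depending on $n$, times the distance between the classes. Any rule with this property needs at least $n/3$ matrices. Nonderogatory matrices reduce to triangular matrices under diagonal unitary similarity. In that setting we give an explicit family of at most $n-1$ matrices, with constant $26n^3$, computable in $O(n^3)$ operations on real numbers. The canonical family introduced by Nesterenko for nonderogatory matrices is indexed by $3^{(n-1)(n-2)/2}$ vectors.
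\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two matrices $A,B\in\C^{n\times n}$ are called unitarily similar when $B=UAU^*$ for some unitary $U$. The distance between their classes is
\begin{equation}
d(A,B)=\min_U\|B-UAU^*\|,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. A matrix is nonderogatory when all its eigenspaces are one-dimensional. Throughout, $n\ge2$.

One way to recognize unitary similarity is to compare invariants, such as the traces of words of Specht and Pearcy \cite{Specht,Pearcy}. There are even invariants, with values in a Hilbert space, that reproduce $d$ up to a constant factor; see \cite[Section 1.2.1]{BDMQV} and the references there. A comparison of invariants, however, does not exhibit the matrix $U$.

Another way is to reduce each matrix to a canonical form, as Littlewood did \cite{Littlewood}. For nonderogatory matrices, Futorny, Horn and Sergeichuk \cite{FHS} described such a form by means of a forest of positive entries. By a theorem of Paulsen \cite{Paulsen}, no canonical form on $\C^{n\times n}$ is continuous when $n\ge3$.

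Nesterenko \cite{Nest} proposed to attach to a nonderogatory matrix a finite \emph{canonical family} instead. His main theorem \cite[Theorem 3.1]{Nest} says that two such matrices are unitarily similar exactly when their families intersect. The family is indexed by $3^{(n-1)(n-2)/2}$ integer vectors. Its purpose is stability under errors in the triangular form, which is discussed there without an estimate. A related remedy for other group actions is the weighted frames of Dym, Lawrence and Siegel \cite{DLS}.

We prove a quantitative form of Nesterenko's criterion,
\begin{equation}\label{eq:main}
d(A,B)\le\min_{P\in\K(A),\,Q\in\K(B)}\|P-Q\|\le L\,d(A,B),
\end{equation}
and find the order of growth of the smallest families $\K$ that satisfy it.

(i) For \emph{all} $n\times n$ matrices, \eqref{eq:main} holds with families of at most $n$ members and with $L$ depending only on $n$ (Theorem \ref{th:all}). Errors are measured in the original matrices. We do not estimate this $L$.

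(ii) For upper triangular matrices, with $U$ restricted to be diagonal, \eqref{eq:main} holds with an explicit family of at most $n-1$ members and $L=26n^3$ (Theorem \ref{th:tri}). This is the setting of \cite{Nest}.

(iii) At least $n/3$ members are needed in (i), and more than $(n-3/2)/\sqrt2$ in (ii). This remains so for a fixed simple spectrum and with any modulus of continuity in place of $L\,d$ (Theorem \ref{th:low}).

Several of the ideas come from elsewhere. The rule by which we select members is modelled on the triangular intersecting system of Lov\'asz and the crumbling walls of Peleg and Wool \cite{PW}. Stability expressed by the intersection of set-valued outputs also appears in \cite{SBW}. The reduction in Section \ref{sec:all} uses slices transversal to orbits, as in the theory of versal families \cite{BC}. The lower bounds adapt Schwarz's cup-length argument \cite{Schwarz}; rational cohomology of symmetric products was used in a similar way for continuous weighted sections in \cite{DJ,DG}.

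The link between (ii) and nonderogatory matrices is the Schur theorem together with the following known fact (cf.\ \cite{FHS,Nest}).

\begin{lemma}\label{lem:schur}
Let $\Delta$ be nonderogatory and upper triangular, and let $U$ be unitary. If $U\Delta U^*$ is upper triangular with the same diagonal $\lambda_1,\dots,\lambda_n$, then $U$ is diagonal.
\end{lemma}

\begin{proof}
The kernel of $\prod_{i\le j}(\Delta-\lambda_iI)$ contains the first $j$ coordinate vectors and has dimension at most $j$, so it is their span. The same holds for $U\Delta U^*$. Hence $U$ preserves these spans, and a triangular unitary matrix is diagonal.
\end{proof}

\section{Preliminary constructions}

We treat two settings together. In the \emph{general setting}, $V=\C^{n\times n}$ and $G$ is the group of maps $x\mapsto UxU^*$ with $U$ unitary. In the \emph{triangular setting}, $V$ consists of the upper triangular matrices and $U$ is also required to be diagonal. In both we put $d(x,y)=\min_{g\in G}\|y-gx\|$, and $\dist$ denotes the least distance between two sets.

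Let $X\subset V$ be $G$-invariant. A \emph{canonical family of size $k$} on $X$ assigns to each $x\in X$ a nonempty set $\K(x)\subset Gx$ of at most $k$ elements, depending only on $Gx$. A \emph{canonical form} is a family of size one. A pair $(\K,\K')$ of canonical families is \emph{$L$-stable} if
\begin{equation}\label{eq:stable}
\dist(\K(x),\K'(y))\le L\,d(x,y)\qquad(x,y\in X).
\end{equation}
It is \emph{weakly stable} if the left side tends to zero with $d(x,y)$, uniformly on each compact subset of $X$. A single family $\K$ has one of these properties if $(\K,\K)$ does. The left side of \eqref{eq:stable} is always at least $d(x,y)$, so an $L$-stable family satisfies \eqref{eq:main}.

The first lemma extracts a stable family of size about $\sqrt{2N}$ from $N$ canonical forms. The number $\beta_s(y)$ measures how unreliable the $s$th form is at $y$.

\begin{lemma}\label{lem:rows}
Let $F_1,\dots,F_N$ be canonical forms on $X$. Let $\beta_1,\dots,\beta_N\colon X\to[0,\infty)$ and $\sigma\colon X\to\{1,\dots,N\}$ be invariant functions such that, for all $x,y\in X$ and all $s$,

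(i) $\beta_{\sigma(x)}(y)\le d(x,y)$;

(ii) if $\beta_s(y)\le d(x,y)$, then $\|F_s(x)-F_s(y)\|\le L\,d(x,y)$.

Then there is an $L$-stable pair of sizes $(a,b)$ whenever $ab\ge N$, and an $L$-stable family of size $k$ whenever $k(k+1)/2\ge N$.
\end{lemma}

\begin{proof}
For a nonempty set $I$ of indices, let $s_I(y)$ be the first $s\in I$ that minimizes $\beta_s(y)$. By (i) and (ii),
\begin{equation}\label{eq:row}
\sigma(x)\in I,\ \ s=s_I(y)\quad\Longrightarrow\quad\|F_s(x)-F_s(y)\|\le L\,d(x,y).
\end{equation}

If $ab\ge N$, split the indices into at most $b$ rows of length at most $a$. Let $\K(x)$ consist of the $F_s(x)$ with $s$ in the row of $\sigma(x)$. Let $\K'(y)$ consist of the $F_{s_I(y)}(y)$, one for each row $I$. This pair is $L$-stable by \eqref{eq:row}.

If $k(k+1)/2\ge N$, split the indices into rows $I_1,\dots,I_k$ with $|I_j|\le j$. When $\sigma(x)\in I_i$, put
\begin{equation}\label{eq:family}
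J(x)=I_i\cup\{s_{I_j}(x):j>i,\ I_j\ne\emptyset\},\qquad \K(x)=\{F_s(x):s\in J(x)\}.
\end{equation}
Then $|J(x)|\le i+(k-i)=k$. Let $\sigma(x)\in I_i$ and $\sigma(y)\in I_j$; by symmetry assume $j\le i$. The index $s_{I_i}(y)$ lies in $J(x)\cap J(y)$, and \eqref{eq:row} applies to it.
\end{proof}

A canonical form is \emph{Lipschitz} if it is $L$-stable for some $L$.

\begin{lemma}\label{lem:cover}
Suppose that a closed invariant set $X$ is the union of invariant sets $X_1,\dots,X_N$, each carrying a Lipschitz canonical form. Then the conclusions of Lemma \ref{lem:rows} hold on $X$ for some $L$.
\end{lemma}

\begin{proof}
Let the forms $F_s$ have constant $L_0$. They extend by continuity to the closures, so we may take the $X_s$ closed and nonempty. Put $\beta_s(y)=\dist(y,X_s)$, and let $\sigma(x)$ be the first $s$ with $x\in X_s$. Condition (i) holds.

Extend $F_s$ to $X$, making one choice for each orbit: take $\bar y\in X_s$ with $d(y,\bar y)=\beta_s(y)$, and let $F_s(y)$ be a point of $Gy$ at distance $\beta_s(y)$ from $F_s(\bar y)$. If $\beta_s(y)\le d=d(x,y)$, then $\beta_s(x)\le2d$ and $d(\bar x,\bar y)\le4d$. So (ii) holds with $L=4L_0+3$.
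\end{proof}

\section{Algorithm for triangular matrices}

In this section we work in the triangular setting, and $N=\binom n2$. For a matrix $\Delta$ and a position $e=(i,j)$, $i<j$, put $r_e=|\Delta_e|$. The positions with $r_e>0$ are the edges of the \emph{graph} of $\Delta$ on the vertices $1,\dots,n$. For an edge $e$ and for $s=1,\dots,N$ let
\begin{equation}
u_e=\ln\frac{\max_f r_f}{r_e},\qquad \theta_s=\frac{s-1/2}{N}.
\end{equation}

Fix $s$ and call $\lfloor u_e-\theta_s\rfloor$ the \emph{level} of $e$. List the edges by increasing level, and lexicographically within a level. Then
\begin{equation}\label{eq:three}
r_e\le3r_f\quad\text{if $f$ is listed no later than $e$.}
\end{equation}
Go through the list and keep each edge that closes no cycle with those already kept. This gives a spanning forest. Exactly one matrix in the orbit of $\Delta$ has positive entries on this forest; we call it $F_s(\Delta)$. Clearly $F_s$ is a canonical form.

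Write $\langle v\rangle$ for the distance from $v$ to $\mathbb Z$. An edge satisfies $\langle u_e-\theta_s\rangle<1/(2N)$ for at most one $s$, and an edge of largest modulus satisfies it for none. Hence some $s$ has $\langle u_e-\theta_s\rangle\ge1/(2N)$ for all edges. Let $\sigma(\Delta)$ be the first such $s$, and put
\begin{equation}
\beta_s(\Delta)=\frac1{9N}\max\Big\{r_e:\langle u_e-\theta_s\rangle\le\frac1{4N}\Big\},
\end{equation}
an empty maximum being zero. Define $\K(\Delta)$ by \eqref{eq:family} with $k=n-1$.

We count operations in exact real arithmetic, with comparisons, square roots, logarithms and integer parts at unit cost.

\begin{theorem}\label{th:tri}
In the triangular setting, $\K$ is a $26n^3$-stable canonical family of size $n-1$ on $V$, and $\K(\Delta)$ can be computed in $O(n^3)$ operations. There is also a $26n^3$-stable pair of sizes $(a,b)$ whenever $ab\ge\binom n2$.
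\end{theorem}

\begin{proof}
We verify the conditions of Lemma \ref{lem:rows} for $x=\Delta$, $y=\Delta'$. Primes refer to $\Delta'$. By invariance we may assume $\|\Delta-\Delta'\|=d=d(\Delta,\Delta')$. Put $\eta=9Nd$. If $r'_e>\eta$, then $r_e$, $r'_e$ and both largest moduli exceed $8Nd$. Therefore
\begin{equation}\label{eq:log}
r'_e>\eta\quad\Longrightarrow\quad |u_e-u'_e|<\frac1{4N}.
\end{equation}
For $s=\sigma(\Delta)$ such an edge has $\langle u'_e-\theta_s\rangle>1/(4N)$. Thus $\beta_s(\Delta')\le d$, which is (i).

Now take any $s$ with $\beta_s(\Delta')\le d$. By \eqref{eq:log}, each $e$ with $r'_e>\eta$ is an edge of both graphs and has the same level in both. Let $E$ be the longest common initial segment of the two lists.

We claim that $r_e,r'_e\le4\eta$ for every position $e\notin E$. If one of the lists equals $E$, both moduli are at most $d$. Otherwise the lists continue with edges $f\ne f'$, respectively. If both $r'_f$ and $r'_{f'}$ exceeded $\eta$, these two edges would occur in both lists in the same order, which is impossible. If $r'_f\le\eta$, then \eqref{eq:three} gives $r_e\le3(\eta+d)$. If $r'_{f'}\le\eta$, it gives $r'_e\le3\eta$. Since $|r_e-r'_e|\le d\le\eta/9$, the claim follows. So at these positions the entries of $F_s(\Delta)$ and $F_s(\Delta')$ differ by at most $8\eta$.

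Write $F_s(\Delta)=D\Delta D^*$ and $F_s(\Delta')=D'\Delta'D'^*$, and let $D'D^*=\diag(z_1,\dots,z_n)$. For an edge $f=(p,q)$ of both forests,
\begin{equation}\label{eq:phase}
|z_p-z_q|=\Big|\frac{\Delta_f}{r_f}-\frac{\Delta'_f}{r'_f}\Big|\le\frac{2d}{r_f}.
\end{equation}
For any position $e=(i,j)$,
\begin{equation}\label{eq:entry}
|F_s(\Delta)_e-F_s(\Delta')_e|\le d+r_e|z_i-z_j|.
\end{equation}
If $e\in E$, then $i$ and $j$ are joined by a path of at most $n-1$ edges which belong to both forests and are listed no later than $e$. By \eqref{eq:three} and \eqref{eq:phase}, the right side of \eqref{eq:entry} is at most $d+6(n-1)d\le\eta$. Adding the contribution of the diagonal, we get
\[
\|F_s(\Delta)-F_s(\Delta')\|\le d+8\eta\sqrt N=(1+72N^{3/2})\,d\le26n^3d.
\]
This is (ii).

Each edge matters for at most one $s$ in the definitions of $\sigma$ and $\beta_s$, so all these numbers are found in $O(n^2)$ operations. Each of the at most $n-1$ forests needed is the minimum spanning forest for the order of its list, and Prim's algorithm finds it in $O(n^2)$ operations.
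\end{proof}

Together with Lemma \ref{lem:schur}, this gives the following test for nonderogatory matrices $A$ and $B$ with the same characteristic polynomial.

(i) Find Schur forms $\Delta=U_1AU_1^*$ and $\Delta'=U_2BU_2^*$ with equal diagonals.

(ii) Compute $\K(\Delta)$ and $\K(\Delta')$, each independently of the other.

(iii) Compare $F_s(\Delta)=D\Delta D^*$ with $F_s(\Delta')=D'\Delta'D'^*$ for $s\in J(\Delta)\cap J(\Delta')$. If they agree for some $s$, then $B=UAU^*$ with $U=U_2^*D'^*DU_1$. If not, $A$ and $B$ are not unitarily similar.

Equal indices suffice in (iii) by the proof of Lemma \ref{lem:rows}, so steps (ii) and (iii) take $O(n^3)$ operations.

\section{Canonical families of arbitrary matrices}\label{sec:all}

Adding $\varepsilon$ to the lower left entry of a Jordan block moves its eigenvalues by $|\varepsilon|^{1/n}$. So in the general setting an $L$-stable family cannot consist of Schur forms, and another construction is required. Our aim is to cover $V=\C^{n\times n}$ by $\lfloor n^2/2\rfloor$ sets as in Lemma \ref{lem:cover}.

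We regard $V$ as a real Euclidean space. The unitary matrices that commute with finitely many given matrices form the unitary group of a $*$-algebra, which is connected. Hence the stabilizer in $G$ of finitely many points of $V$ is connected. It is also compact and semialgebraic.

\subsection*{The reduction procedure}
We build a rooted tree whose nodes $\nu$ carry such stabilizers $G_\nu$. The root $o$ carries $G$. Let $p_\nu$ be the orthogonal projection onto the complement of the vectors fixed by $G_\nu$. Then
\begin{equation}\label{eq:scale}
\|hz-h'z\|\le\|h-h'\|_{\rm op}\,\|p_\nu z\|\qquad(h,h'\in G_\nu).
\end{equation}
If $p_\nu=0$, the node is a leaf. Otherwise, by compactness and the tubular neighbourhood theorem, there are finitely many unit vectors $q_\mu\in p_\nu V$ and radii $\varepsilon_\mu>0$ with two properties. The open $\varepsilon_\mu$-neighbourhoods of the orbits $Q_\mu=G_\nu q_\mu$ cover the unit sphere of $p_\nu V$. The nearest point map $\pi_\mu$ onto $Q_\mu$ is well defined and Lipschitz on the $2\varepsilon_\mu$-neighbourhood. Note that $\pi_\mu$ is semialgebraic and commutes with $G_\nu$.

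The indices $\mu$ are the children of $\nu$, and $G_\mu$ is the stabilizer of $q_\mu$ in $G_\nu$. It is a proper closed subgroup of a connected group, so it has smaller dimension. The tree is therefore finite; let $M$ be its height.

Next we cover each $Q_\mu$ by finitely many \emph{charts} $\kappa$. These are balls $\{w\in Q_\mu:\|w-w_\kappa\|<\varepsilon_\kappa\}$, each with a Lipschitz map $h_\kappa(w,\lambda)\in G_\nu$, defined for $w\in Q_\mu$, $\|w-w_\kappa\|\le2\varepsilon_\kappa$ and $0\le\lambda\le1$, such that
\[
h_\kappa(w,0)=1,\qquad h_\kappa(w,1)w=q_\mu,\qquad h_\kappa(\cdot,1)\text{ is semialgebraic.}
\]
To obtain them, take a smooth semialgebraic local section of the submersion $G_\nu\to Q_\mu$, $h\mapsto h^{-1}q_\mu$, by the implicit function theorem \cite[\S2.9]{BCR}. Since $G_\nu$ is compact and connected, the section is locally $\exp(\xi)\exp(\zeta(w))$ with $\zeta$ smooth. Put $h_\kappa(w,\lambda)=\exp(\lambda\xi)\exp(\lambda\zeta(w))$.

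Let $\mathcal A$ be the set of all non-root nodes and all charts, in a fixed order. For a node $\nu$, a point $z\in V$ and \emph{thresholds} $t\in[1,2]^{\mathcal A}$, the \emph{run} $P(\nu,z,t)$ is as follows.

(i) Put $\rho=\|p_\nu z\|$. If $\rho=0$, stop. Otherwise put $u=p_\nu z/\rho$.

(ii) For every child $\mu$ of $\nu$ compute $\tau_\mu=\dist(u,Q_\mu)/\varepsilon_\mu$. Select the first child with $\tau_\mu<t_\mu$, and put $w=\pi_\mu(u)$.

(iii) For every chart $\kappa$ of the selected child compute $\tau_\kappa=\|w-w_\kappa\|/\varepsilon_\kappa$. Select the first chart with $\tau_\kappa<t_\kappa$.

(iv) Move along $h_\kappa(w,\lambda)z$, $0\le\lambda\le1$, and continue with $P(\mu,h_\kappa(w,1)z,t)$.

We call the computation of $\tau_\alpha$ a \emph{test}, with \emph{value} $\tau_\alpha$, \emph{scale} $\rho$ and \emph{margin} $|\tau_\alpha-t_\alpha|$. A run makes each test at most once. The moves form a path $[0,M]\to V$, taken constant after the stop. Runs have two properties.

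(P1) The path lies in $G_\nu z$, which has diameter at most $2\|p_\nu z\|$. The scales do not increase along the run, so by \eqref{eq:scale} the path has Lipschitz constant $O(\|p_\nu z\|)$.

(P2) The nodes visited, the values and scales of the node tests, and the endpoint depend only on the orbit $G_\nu z$ and the node thresholds. Indeed, $\rho$ and the $\tau_\mu$ are $G_\nu$-invariant. The move ends in the set $\{z'\in G_\nu z:\pi_\mu(p_\nu z'/\rho)=q_\mu\}$, which is a single $G_\mu$-orbit. When the run stops, the current orbit is a point.

In particular, the endpoint $F^t(x)$ of $P(o,x,t)$ is a canonical form.

\begin{lemma}\label{lem:runs}
For $0<\delta\le1/2$ there is $C\ge1$ with the following property. Let $\|z-z'\|\le\eta$, and suppose that all tests of $P(\nu,z,t)$ of scale greater than $\eta$ have margin at least $\delta$. Then

(i) the paths of $P(\nu,z,t)$ and $P(\nu,z',t)$ are within $C\eta$ at all times;

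(ii) each node test of the first run of scale $\rho>C\eta$ is also made in the second, and its two values differ by at most $C\eta/\rho$.

If the margins are assumed only for node tests, then (ii) still holds and the endpoints are within $C\eta$.
\end{lemma}

\begin{proof}
We use induction from the leaves. Put $\rho=\|p_\nu z\|$, and let $c$ be large in terms of $\delta$ and the tree. If $\rho\le c\eta$, then (i) follows from (P1), and (ii) is vacuous for $C\ge c$.

If $\rho>c\eta$, then $p_\nu z'\ne0$ and $\|u-u'\|\le2\eta/\rho$. The values in step (ii) of the two runs differ by $O(\eta/\rho)$, which is less than $\delta$, so the same child is selected. Then $\|w-w'\|=O(\eta/\rho)$, so the same chart is selected. By \eqref{eq:scale},
\[
\|h_\kappa(w,\lambda)z-h_\kappa(w',\lambda)z'\|\le\eta+O(\eta/\rho)\,\rho\le c'\eta
\]
for a constant $c'\ge1$. Now apply the induction hypothesis at the child, with $c'\eta$ in place of $\eta$.

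For the last assertion, (P2) allows us to change the chart thresholds. When the first run makes a chart test, set its threshold to $1$ or $2$, whichever is farther from the value. All chart margins of that run are then at least $1/2$.
\end{proof}

\subsection*{Choice of thresholds}
For $\alpha\in\mathcal A$, let $W_\alpha(x)$ be the set of values of the test $\alpha$ in all the runs $P(\nu,F^{t'}(x),t)$, where $\nu$, $t$ and $t'$ are arbitrary. It depends only on $Gx$. By (P2), the values of the node tests of $P(o,x,t)$ are included.

\begin{lemma}\label{lem:generic}
Let $N=\lfloor n^2/2\rfloor$. There are $t^1,\dots,t^N\in(1,2)^{\mathcal A}$ such that, for all small $\delta>0$, the following sets cover $V$:
\[
X_s=\{x:\ \dist(t^s_\alpha,W_\alpha(x))\le2\delta\text{ for at most one }\alpha\in\mathcal A\}.
\]
\end{lemma}

\begin{proof}
Fix the nodes visited in computing $F^{t'}(x)$, the node $\nu$, and the selections made in $P(\nu,F^{t'}(x),t)$. The set of $x$ for which some $t,t'$ produce these data is semialgebraic. On it, the value of each test of the latter run is a bounded semialgebraic function of $x$ alone. Extend it by zero. In this way we get finitely many functions $f_1,\dots,f_m$ on $V$, each belonging to a test $\alpha(i)$, with $W_\alpha(x)\subset\{f_i(x):\alpha(i)=\alpha\}$.

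These functions are invariant under $G$, under multiplication by positive numbers, and under addition of scalar matrices. So, apart from one point, the image of $(f_1,\dots,f_m)$ is an image of $S/G$, where $S$ is the unit sphere of traceless matrices. Generators of the ring of invariant polynomials realize $S/G$ as a semialgebraic set. Free orbits are dense in $S$, so
\[
\dim S/G=(2n^2-3)-(n^2-1)=n^2-2.
\]
Neither a semialgebraic map nor closure raises dimension \cite[\S2.8]{BCR}. The closure $\Theta\subset\mathbb R^m$ of the image is thus compact and semialgebraic, and $\dim\Theta\le n^2-2<2N$.

Fix indices $i_s,j_s$ with $\alpha(i_s)\ne\alpha(j_s)$ for $s=1,\dots,N$. Suppose that the system
\begin{equation}\label{eq:system}
\theta_{i_s}=t^s_{\alpha(i_s)},\qquad\theta_{j_s}=t^s_{\alpha(j_s)}\qquad(s=1,\dots,N)
\end{equation}
has a solution $\theta\in\Theta$. Then $2N$ distinct coordinates of $(t^1,\dots,t^N)$ are confined to a set of dimension less than $2N$. There are finitely many systems \eqref{eq:system}, so we can choose the $t^s$ such that none is solvable in $\Theta$. By compactness, for small $\delta$ none is solvable with errors at most $2\delta$. A point outside all the $X_s$ would give such an approximate solution.
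\end{proof}

On $X_s$ one test may still have a small margin, and $F^{t^s}$ may jump there. The paths let us interpolate across this jump. This is why half the dimension of the orbit space suffices.

\begin{theorem}\label{th:all}
In the general setting there is a constant $L_n$ and an $L_n$-stable canonical family of size $n$ on all of $\C^{n\times n}$. There is also an $L_n$-stable pair of sizes $(a,b)$ whenever $ab\ge\lfloor n^2/2\rfloor$.
\end{theorem}

\begin{proof}
Take $\delta$ in Lemma \ref{lem:generic} so small that all $t^s_\alpha\pm3\delta$ lie in $[1,2]$, and take $C$ from Lemma \ref{lem:runs}. Since $n(n+1)/2\ge\lfloor n^2/2\rfloor$, Lemma \ref{lem:cover} reduces the theorem to finding a Lipschitz canonical form $F$ on each $X_s$. Put $t=t^s$.

Say that $x\in X_s$ \emph{lies on the wall} $\mu$ if $P(o,x,t)$ makes the node test $\mu$ and its value satisfies $|\tau_\mu(x)-t_\mu|\le2\delta$. A point of $X_s$ lies on at most one wall. If it lies on none, put $F(x)=F^t(x)$.

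Let $x$ lie on the wall $\mu$, and let $\nu$ be the parent of $\mu$. Obtain $t^\pm$ from $t$ by replacing $t_\mu$ with $t_\mu\pm3\delta$. The runs from $x$ with thresholds $t$, $t^+$, $t^-$ coincide until they reach $\nu$, so their endpoints lie in one $G_\nu$-orbit. By (P2), the path $\gamma_x$ of $P(\nu,F^{t^+}(x),t^-)$ joins $F^{t^+}(x)$ to $F^{t^-}(x)$ inside this orbit. Consider the three runs
\begin{equation}\label{eq:runs}
P(o,x,t^+),\qquad P(o,x,t^-),\qquad P(\nu,F^{t^+}(x),t^-).
\end{equation}
All their tests have margin at least $\delta$. For the test $\mu$ this is because its value is $\tau_\mu(x)$ in each of them, and for the other tests because $x\in X_s$.

Let $\ell(v)$ equal $0$ for $v\le-\delta$, equal $M$ for $v\ge\delta$, and be linear in between. Put
\begin{equation}
F(x)=\gamma_x\big(\ell(\tau_\mu(x)-t_\mu)\big).
\end{equation}
This defines a canonical form on $X_s$. If $\tau_\mu(x)\le t_\mu-\delta$, then $F(x)=F^{t^+}(x)=F^t(x)$. If $\tau_\mu(x)\ge t_\mu+\delta$, then $F(x)=F^{t^-}(x)=F^t(x)$.

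For $x\in X_s$, let $\rho(x)$ be the scale of the node test of $P(o,x,t)$ with margin less than $\delta$, and let $\rho(x)=0$ if there is no such test. By the above and (P1),
\begin{equation}\label{eq:near}
\|F(x)-F^t(x)\|\le2\rho(x).
\end{equation}
Now let $x,y\in X_s$. We may assume $\|x-y\|=d=d(x,y)$ and $\rho(x)\ge\rho(y)$.

\emph{Case 1: $\rho(x)\le Cd/\delta$.} The last assertion of Lemma \ref{lem:runs} applies with $\eta=Cd/\delta$ and gives $\|F^t(x)-F^t(y)\|\le C^2d/\delta$. By \eqref{eq:near},
\[
\|F(x)-F(y)\|\le(C^2+4C)\,d/\delta.
\]

\emph{Case 2: $\rho(x)>Cd/\delta$.} Then $x$ lies on a wall $\mu$, with $|\tau_\mu(x)-t_\mu|<\delta$. Apply Lemma \ref{lem:runs} with $\eta=d$ to the first run in \eqref{eq:runs}. It shows that $P(o,y,t^+)$ makes the test $\mu$, and that
\[
\|F^{t^+}(x)-F^{t^+}(y)\|\le Cd,\qquad|\tau_\mu(x)-\tau_\mu(y)|\le Cd/\rho(x)<\delta.
\]
The run $P(o,y,t)$ makes this test with the same value, so $y$ also lies on the wall $\mu$. Applying the lemma with $\eta=Cd$ to the third run in \eqref{eq:runs}, we find that $\gamma_x$ and $\gamma_y$ are within $C^2d$ at all times. By (P1), $\gamma_x$ has Lipschitz constant $O(\rho(x))$. Hence
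\[
\|F(x)-F(y)\|\le C^2d+O(\rho(x))\cdot\frac M{2\delta}\cdot\frac{Cd}{\rho(x)}=O(d),
\]
with a constant independent of $x$ and $y$.
\end{proof}

\section{Lower bounds}

We use Alexander--Spanier cohomology with rational coefficients. For a compact metrizable $G$-space $Z$, let $\Ind Z$ be the kernel of $H^*(BG)\to H^*(EG\times_GZ)$. For a free action the target is $H^*(Z/G)$. This ideal, the index of Fadell and Husseini \cite{FH}, has three standard properties:

(a) an equivariant continuous map $Z\to Z'$ gives $\Ind Z'\subset\Ind Z$;

(b) if $Z$ is the union of closed invariant sets $Z'$ and $Z''$, then $\Ind Z'\cdot\Ind Z''\subset\Ind Z$;

(c) a closed invariant subset has a closed invariant neighbourhood with the same index.

Let $\mathfrak m\subset H^*(BG)$ be the ideal of classes of positive degree.

\begin{lemma}\label{lem:index}
In either setting, let $G$ act freely on a compact invariant set $X\subset V$. If $X$ carries a weakly stable pair $(\K,\K')$ of sizes $(a,b)$, then $\mathfrak m^{ab}\subset\Ind X$.
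\end{lemma}

\begin{proof}
Let $\mathcal M$ be the space of nonnegative measures on $G$ of mass at most $ab$. It is compact and metrizable in the weak topology, and $G$ acts on it by left translation. Let $Z_j$ be the set of measures that dominate a sum $\delta_{g_1}+\dots+\delta_{g_j}$ of unit masses, repetitions allowed. These sets are closed and invariant, and $Z_{ab+1}=\emptyset$.

On $Z_j\setminus Z_{j+1}$ the dominated sum is unique. This gives an equivariant map to the symmetric product $G^j/S_j$, which is continuous because its graph is closed and its target is compact. The space $G^j$ maps equivariantly to $G$, so $\mathfrak m\subset\Ind G^j$. The quotient map by a finite group is injective on rational cohomology \cite[Theorem III.7.2]{Bredon}, so $\mathfrak m\subset\Ind(G^j/S_j)$.

By (c), $Z_j$ is the union of a closed neighbourhood of $Z_{j+1}$ with index $\Ind Z_{j+1}$ and a compact invariant subset of $Z_j\setminus Z_{j+1}$. By (a) and (b), $\mathfrak m\cdot\Ind Z_{j+1}\subset\Ind Z_j$. Thus $\mathfrak m^{ab}\subset\Ind Z_1=\Ind Z$ for some closed invariant neighbourhood $Z$ of $Z_1$ in $\mathcal M$. It remains to map $X$ equivariantly into $Z$.

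Let $m_x$ be the sum of the $\delta_g$ over all $g$ with $g^{-1}x\in\K(x)$. Its mass is at most $a$. The map $x\mapsto m_x$ is equivariant, and hence continuous on each orbit. Cover $X$ by finitely many tubular neighbourhoods, of radius less than $\varepsilon$, of orbits in $X$. Let $\pi_i$ be their nearest point maps and $\varphi_i$ a subordinate invariant partition of unity. Then
\[
\Phi_\varepsilon(x)=b\sum_i\varphi_i(x)\,m_{\pi_i(x)}
\]
is a continuous equivariant map $X\to\mathcal M$.

Suppose $\varphi_i(x)>0$. By weak stability there are an atom $g$ of $m_{\pi_i(x)}$ and an element $g'$ with $g'^{-1}x\in\K'(x)$ such that $\|g^{-1}x-g'^{-1}x\|$ is small, uniformly as $\varepsilon\to0$. As $X$ is compact and the action is free, $g$ is within $\varepsilon'$ of $g'$, where $\varepsilon'$ depends only on $\varepsilon$ and tends to zero with it. For a given $x$ there are at most $b$ elements $g'$. The closed $\varepsilon'$-balls around them have total $\Phi_\varepsilon(x)$-mass at least $b$, so one of them has mass at least $1$.

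It follows that every limit of measures $\Phi_{\varepsilon_l}(x_l)$ with $\varepsilon_l\to0$ has an atom of mass at least $1$, and so lies in $Z_1$. By compactness of $\mathcal M$, we have $\Phi_\varepsilon(X)\subset Z$ for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{th:low}
Suppose that the matrices in $V$ with eigenvalues $1,\dots,n$ carry a weakly stable pair of sizes $(a,b)$.

(i) In the triangular setting, $ab\ge\binom{n-1}2+1$. In particular, a weakly stable family has size greater than $(n-3/2)/\sqrt2$.

(ii) In the general setting, $2ab\ge\lfloor n^2/4\rfloor$. In particular, a weakly stable family has size at least $n/3$.

(iii) In the general setting, if $a=1$, then $b\ge\binom{n-1}2+1$.
\end{theorem}

\begin{proof}
(i) Identify $G$ with the torus of matrices $\diag(z_1,\dots,z_{n-1},1)$. For $r>0$, let $Y_r$ be the set of triangular matrices with diagonal $1,\dots,n$ in which the off-diagonal part of each of the first $n-1$ rows has norm $r$. Their graphs are connected, so the action on $Y_r$ is free.

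Row $i$ runs over a sphere in $\C^{n-i}$. The coordinate $z_i$ acts on it by scalars and does not act on the lower rows. Forgetting the rows one at a time from the top therefore presents $Y_r/G$ as a tower of bundles with fibres $\C P^{n-1-i}$. The Chern class $y_i$ of the character $z_i$ generates the cohomology of the $i$th fibre. By the Leray--Hirsch theorem, $\prod_iy_i^{n-1-i}\ne0$. This product has $\binom{n-1}2$ factors, so Lemma \ref{lem:index} gives $ab>\binom{n-1}2$. Finally, $\binom{n-1}2+1>(n-3/2)^2/2$.

(ii) Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $m=n_1n_2=\lfloor n^2/4\rfloor$. Let $B_1,B_2$ be upper bidiagonal of orders $n_1,n_2$, with superdiagonal entries $1$ and with diagonals that together read $1,\dots,n$. Consider the sphere
\[
\Sigma=\left\{\begin{bmatrix}B_1&R\\0&B_2\end{bmatrix}:R\in\C^{n_1\times n_2},\ \|R\|=1\right\}.
\]
These matrices have connected graphs, so by Lemma \ref{lem:schur} the group $G$ acts freely on $X=G\Sigma$. The circle $H\subset G$ given by $\diag(zI_{n_1},I_{n_2})$ preserves $\Sigma$, and $\Sigma/H=\C P^{m-1}$.

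Let $c\in H^4(BG)$ be the second Chern class of the complex representation $\C^{n\times n}$. The nonzero weights of $H$ in this representation are $1$ and $-1$, each $m$ times. So the image of $c$ under $H^*(BG)\to H^*(X/G)\to H^*(\C P^{m-1})$ is $-my^2$, where $y$ is the hyperplane class. Lemma \ref{lem:index} gives $y^{2ab}=0$, that is, $2ab\ge m$. For $a=b=k$ and $n\ge3$ we get $k^2\ge(n^2-1)/8\ge n^2/9$. For $n=2$ the bound $k\ge n/3$ is trivial.

(iii) Let $\Lambda=\diag(1,\dots,n)$. For $P\in\K'(\Lambda)$, let $O_P$ be the compact set of matrices with eigenvalues $1,\dots,n$ at distance at most $2\varepsilon$ from $P$. For small $\varepsilon$ these sets are disjoint, and on them eigenvectors can be chosen continuously. Orthonormalizing the eigenvectors gives a uniformly continuous map $\Psi$ on $\bigcup O_P$ that takes each matrix to a Schur form with diagonal $1,\dots,n$.

By weak stability we can fix $r$ so small that, for all $\Delta\in Y_r$, the only member of $\K(\Delta)$ is within $\varepsilon$ of some $P$. If $\Delta'\in Y_r$ is close enough to the orbit of $\Delta$, the member of $\K'(\Delta')$ nearest to $\K(\Delta)$ lies in the same $O_P$. Discard the members outside $\bigcup O_P$ and apply $\Psi$ to the others. By Lemma \ref{lem:schur}, the result is a weakly stable pair of sizes $(1,b)$ on $Y_r$ in the triangular setting. The proof of (i) applies to it.
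\end{proof}

By (i), the condition $ab\ge\binom n2$ in Theorem \ref{th:tri} is optimal up to an additive term $n-2$. By (iii), the condition $ab\ge\lfloor n^2/2\rfloor$ in Theorem \ref{th:all} is optimal up to $O(n)$ when $a=1$. On the sets $Y_r$ the bound (i) is exact, as the next statement shows.

\begin{proposition}
In the triangular setting, let $X$ be a compact invariant set of matrices with connected graphs. If $ab\ge\binom{n-1}2+1$, then $X$ carries an $L$-stable pair of sizes $(a,b)$, with $L$ depending on $X$.
\end{proposition}

\begin{proof}
Put $N=\binom{n-1}2+1$. By compactness there is $\varepsilon>0$ such that, for each $\Delta\in X$, the edges with $r_e\ge N\varepsilon$ connect all the vertices. At most $N-1$ of the moduli $r_e$ are then less than $N\varepsilon$. So $X$ is covered by the sets $X_s$, $1\le s\le N$, on which no $r_e$ lies in the open interval $((s-1)\varepsilon,s\varepsilon)$.

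On $X_s$, make the entries positive on the lexicographically first spanning tree of the graph $\{e:r_e\ge s\varepsilon\}$. Two matrices of $X_s$ with $d<\varepsilon$ have the same tree, and \eqref{eq:phase} and \eqref{eq:entry} bound the difference of their forms by $O(d)$. For $d\ge\varepsilon$ such a bound holds because $X$ is bounded. Now apply Lemma \ref{lem:cover}.
\end{proof}

\section{Numerical stability}

Suppose that two unitarily similar matrices are known with errors of norm at most $\varepsilon$. By Theorem \ref{th:all}, the families of the perturbed matrices contain members within $2L_n\varepsilon$ of each other, whatever the Jordan structure. Conversely, members $U_1AU_1^*$ and $U_2BU_2^*$ at distance $\eta$ give the unitary matrix $U=U_2^*U_1$ with $\|B-UAU^*\|=\eta$. For nonderogatory matrices with errors of norm at most $\varepsilon$ in the triangular forms, Theorem \ref{th:tri} gives the explicit tolerance $52n^3\varepsilon$. These bounds concern errors in the input. We have not analysed rounding inside the algorithm.

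The matrix on the left below was used in \cite{Nest} to illustrate the instability of canonical forms. If $|\varepsilon|<1/3$, the entry $\varepsilon$ enters none of our forests, and the whole family of Theorem \ref{th:tri} is the single matrix on the right:
\[
\begin{bmatrix}1&i&i&i\\0&2&i&i\\0&0&3&\varepsilon\\0&0&0&4\end{bmatrix}
\ \longmapsto\
\begin{bmatrix}1&1&1&1\\0&2&i&i\\0&0&3&\varepsilon\\0&0&0&4\end{bmatrix}.
\]

Inequality \eqref{eq:main} asserts that \emph{some} two members are close, which is what the intersection test needs. The other members may jump, and at linear size this is unavoidable for large $n$. Indeed, suppose that $\K'$ is continuous in the Hausdorff metric. Any choice of one member $\K(x)$ of $\K'(x)$ for each orbit gives a weakly stable pair with $a=1$. By Theorem \ref{th:low}, $\K'$ then has size at least $\binom{n-1}2+1$ in either setting. The same holds for the supports of weakly continuous probability measures on the orbits, in the spirit of \cite{DLS}: take for $\K(x)$ a heaviest atom.

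Two questions remain open. We have determined the least size of a single stable family only within a factor $3$ in the general setting, and asymptotically within a factor $\sqrt2$ in the triangular one. We also do not know whether size $n$ can be attained for all matrices with $L_n$ polynomial in $n$.

\end{document}
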